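\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{myth}{Theorem}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{W^{m,\infty}(I^n)}
\newcommand{\norm}[1]{\|#1\|_\infty}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{cap}

\title{Corrected Approximation Bounds for Deep Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main approximation theorem of McCane and Szymanski for residual networks is false as stated, so it cannot be proved at full strength. We determine exactly the depths and dimensions for which it holds. In those cases we give a short proof from Jackson's theorem and finite differences, and in all other cases an elementary counterexample. The same proof gives corrected bounds at every depth.
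\end{abstract}

\section{Introduction}

A shallow network with $N$ smooth units approximates a function of $n$ variables with $m$ bounded derivatives to within $O(N^{-m/n})$ \citep{mhaskar}. Deeper networks of width $N$ can do better. Under additional conditions on the transfer function, \citet{yanghe} obtain the rate $(Nl)^{-2m/n}$ at depth $l$, up to logarithms, and \citet{liu} obtain $N^{-2m/n}$ with six hidden layers. For interpolation, \citet{madden} shows that two hidden layers already fit on the order of $N^2$ generic points.

Theorem 2 of \citet{ms} claims much more: for every smooth, nowhere polynomial transfer function and every $f\in\W$, residual networks $V_{N,n,l}$ with $l$ layers of $N$ units satisfy
\begin{equation}\label{claim}
\dist(f,V_{N,n,l})\le c^l N^{-m(ln+1)/(n(n+1))}.
\end{equation}
The constant $c$ must be independent of $N$, since the zero network satisfies \eqref{claim} with $c=N^{m/n}$. The formula in that theorem refers to input residual networks and its title to cascade networks, so we treat both. Its proof divides the residual $f-g_1$ of a shallow approximation by $c_1N^{-m/n}$ and asserts that the quotient is again in $\W$. But only the values of the quotient have been bounded, and membership of $\W$ also requires bounds on its derivatives.

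Can another argument close this gap? In general it cannot. We show that \eqref{claim} is valid for input residual networks exactly when $l\le2$ or $(l,n)=(3,1)$, and for cascade networks exactly when $l=1$. The valid cases with $l>1$ follow from a short construction that reaches $N^{-2m/n}$ with two hidden layers and no additional conditions. The classification uses no earlier theorem about networks. We know of no previous repair or refutation of \eqref{claim}.

\section{Definitions}

The setting is that of \citet{ms}, with the architectures written as formulas. Throughout, $m,n,N,l$ are positive integers, and $C$ denotes a positive constant that depends only on $m$ and $n$ and may change from line to line.

\begin{mydef}[$\dist$] The approximation error.
Write $\norm{\cdot}$ for the maximum norm on $I^n=[-1,1]^n$, and put $\dist(f,V)=\inf_{F\in V}\norm{f-F}$.
\end{mydef}

\begin{mydef}[$\W$] The target functions.
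These form the closed unit ball of the Banach space $C^m(I^n)$ with norm $\|f\|_{C^m}=\sum_{|\alpha|\le m}\norm{\partial^\alpha f}$.
\end{mydef}

\begin{mydef}[$\sigma$] A transfer function.
This is an infinitely differentiable function on $\R$ that agrees with a polynomial on no interval. Its derivative is again a transfer function. \citet{ms} also ask that $\sigma$ have $C^m$ norm at most 1. Multiplying $\sigma$ by a small constant achieves this and leaves the classes below unchanged.
\end{mydef}

\begin{mydef}[$R_{N,n,l}$] Input residual networks.
Starting from $h_0=0$ and $g_0=0$, define for $1\le i\le l$
\begin{align}
h_i&=\sigma(A_ix+U_ih_{i-1}+v_ig_{i-1}+b_i)\in\R^N,\\
g_i&=\langle a_i,h_i\rangle+\lambda_ig_{i-1}\in\R,
\end{align}
with $\sigma$ applied coordinatewise. The $g_i$ are the function approximation neurons, and the output is $\sum_i\mu_ig_i$. There are at most $(n+6)lN^2$ real parameters.
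\end{mydef}

\begin{mydef}[$D_{N,n,l}$] Cascade residual networks.
This is the subclass of $R_{N,n,l}$ in which every $U_i$ is zero. There are at most $(n+5)lN$ parameters.
\end{mydef}

These definitions let the contributions of the layers be added either along the chain of $g_i$ or at the output. Our upper bounds need only one of these routes, and either will do. Our lower bounds allow both.

\begin{mydef}[$Q_k$] Polynomials of degree less than $k$ in each variable.
With $\Gamma_k=\{0,\dots,k-1\}^n$, this is the span of the monomials $x^\alpha$, $\alpha\in\Gamma_k$.
\end{mydef}

\begin{mydef}[$\capa(V)$]\label{def-cap} The capacity of a class.
This variant of the pseudo-dimension is the supremum of the integers $K$ for which there are $\xi_1,\dots,\xi_K\in I^n$, $y_1,\dots,y_K\in\R$ and $\eta>0$ with the following property. For each $z\in\{-1,1\}^K$, some $F\in V$ satisfies
\begin{equation}
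|F(\xi_i)-y_i-\eta z_i|\le\eta/2\qquad(1\le i\le K).
\end{equation}
\end{mydef}

\section{Approximation Bounds}

The one approximation result that we assume is Jackson's theorem on the cube; see \citet[Chapter 5]{timan} and \citet{bagby}.

\begin{myth}[Jackson]\label{th-jackson}
For $f\in\W$ and every integer $k\ge1$, $\dist(f,Q_k)\le Ck^{-m}$.
\end{myth}

It therefore suffices to approximate polynomials. For one layer we use the finite difference argument of \citet{leshno} and \citet{mhaskar}. We include its proof, because it matters that the same units serve many polynomials at once.

\begin{myth}[One Layer Polynomial Approximation]\label{th-one}
Let $\tau$ be a transfer function. Given finitely many polynomials in $Q_k$ and $\varepsilon>0$, there are $k^n$ units $\tau(\langle w_\gamma,x\rangle+b)$, $\gamma\in\Gamma_k$, whose span contains an approximation to each of these polynomials with error less than $\varepsilon$ on $I^n$.
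\end{myth}
\begin{proof}
Each set $\{b:\tau^{(j)}(b)\ne0\}$ is open, and it is dense because $\tau$ is nowhere a polynomial. Choose $b$ in all of these sets for $0\le j\le nk$. For $\alpha\in\Gamma_k$ and $\delta>0$, the difference quotient
\begin{equation}
\delta^{-|\alpha|}\sum_{0\le\gamma\le\alpha}(-1)^{|\alpha-\gamma|}\binom{\alpha}{\gamma}\,\tau(\langle\delta\gamma,x\rangle+b)
\end{equation}
is a weighted average of $\partial_w^\alpha\,\tau(\langle w,x\rangle+b)=x^\alpha\tau^{(|\alpha|)}(\langle w,x\rangle+b)$ over $0\le w\le\delta\alpha$. As $\delta\to0$ it tends uniformly on $I^n$ to $\tau^{(|\alpha|)}(b)\,x^\alpha$, a nonzero multiple of $x^\alpha$. Take linear combinations, with $w_\gamma=\delta\gamma$ and $\delta$ small enough.
\end{proof}

With a second layer the attainable degrees multiply. The first step of the proof is the splitting that \citet{ps} used to evaluate polynomials with few multiplications.

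\begin{myth}[Two Layer Polynomial Approximation]\label{th-two}
Let $\sigma$ be a transfer function and let $s,t\ge1$ be integers. Every $p\in Q_{st}$ is a uniform limit on $I^n$ of networks with a first hidden layer of $(s+1)^n$ units, a second hidden layer of $2t^n$ units, and a linear output.
\end{myth}
\begin{proof}
Put $y=(x_1^s,\dots,x_n^s)\in I^n$. Dividing each exponent by $s$ with remainder gives
\begin{equation}
p(x)=\sum_{\beta\in\Gamma_t}q_\beta(x)\,y^\beta,\qquad q_\beta\in Q_s.
\end{equation}
Apply Theorem \ref{th-one} with $\tau=\sigma'$ to the monomials $y^\beta$, in the variable $y$, and collect the terms belonging to each unit. Since the $q_\beta$ are bounded, $p$ is approximated as closely as we wish by a sum
\begin{equation}
\sum_{\gamma\in\Gamma_t}r_\gamma(x)\,\sigma'(u_\gamma(x)),\qquad r_\gamma\in Q_s,\quad u_\gamma(x)=\langle w_\gamma,y\rangle+b.
\end{equation}
This sum is in turn the uniform limit, as $\delta\to0$, of
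\begin{equation}\label{second}
\frac1\delta\sum_{\gamma\in\Gamma_t}\Bigl[\sigma\bigl(u_\gamma(x)+\delta r_\gamma(x)\bigr)-\sigma\bigl(u_\gamma(x)\bigr)\Bigr].
\end{equation}
Fix a small $\delta$ and take the $2t^n$ units in \eqref{second} as the second layer. Their arguments all lie in $Q_{s+1}$. By Theorem \ref{th-one} with $\tau=\sigma$, a single first layer of $(s+1)^n$ units supplies all these arguments to any accuracy. Since $\sigma$ is uniformly continuous on bounded intervals, the resulting network approximates \eqref{second} to any accuracy.
\end{proof}

The corrected bounds follow by spreading these units over the available layers, as \citet{emw} do with the units of a shallow network.

\begin{myth}[Residual Network Approximation]\label{th-upper}
For every transfer function and every $f\in\W$:
\begin{align}
\dist(f,D_{N,n,l})&\le C\,(lN)^{-m/n}\qquad(l\ge1),\label{upD}\\
\dist(f,R_{N,n,l})&\le C\,(lN^2)^{-m/n}\qquad(l\ge2).\label{upR}
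\end{align}
\end{myth}
\begin{proof}
Set every $v_i=0$ and let the output be $\sum_i\langle a_i,h_i\rangle$. Then $D_{N,n,l}$ contains every shallow network with $lN$ units. Theorems \ref{th-jackson} and \ref{th-one} with $k=\lfloor(lN)^{1/n}\rfloor$ give \eqref{upD}.

If $N<2^{n+1}$, then \eqref{upR} follows from \eqref{upD} by enlarging $C$. Otherwise put
\begin{equation}
M=\lfloor N/2\rfloor,\qquad s=\lfloor M^{1/n}\rfloor-1,\qquad t=\bigl\lfloor((l-1)M/2)^{1/n}\bigr\rfloor.
\end{equation}
Since $M\ge2^n$, we have $s,t\ge1$, $s^n\ge M/3^n$ and $t^n\ge(l-1)M/2^{n+1}$. Hence $(st)^n\ge lN^2/C$.

A network from Theorem \ref{th-two} has at most $M$ units in its first layer and at most $(l-1)M$ in its second. Every residual layer reads $x$, so each can hold a copy of the first layer. Distribute the second layer among the remaining places in layers $2,\dots,l$, with each unit reading the copy in the preceding layer. This puts the network in $R_{N,n,l}$, so $\dist(f,R_{N,n,l})\le\dist(f,Q_{st})\le C(st)^{-m}$.
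\end{proof}

We next show that, for a suitable $\sigma$, these powers of $N$ cannot be improved at any fixed depth. Capacity bounds of the following kind are usually obtained from the sign pattern theorem of \citet{warren}, as in \citet{gj}. The margin in Definition \ref{def-cap} lets us use linear algebra instead. The argument combines a dimension count in the manner of \citet{rbg} with the device of raising matrix entries to a power, as in \citet{alon}.

\begin{myth}[Residual Network Capacity]\label{th-cap}
For the transfer function $\sigma(u)=1/(1+u^2)$:
\begin{equation}
\capa(D_{N,n,l})\le Cl^2N\log(2N),\qquad \capa(R_{N,n,l})\le Cl^2N^2\log(2N).
\end{equation}
\end{myth}
\begin{proof}
Write $F(x,\theta)$ for the output of either architecture, where $\theta\in\R^P$ lists the parameters. We first show that, for fixed $x$, it is a quotient of polynomials in $\theta$ of degree at most $d=(2N+2)^l$, with positive denominator.

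Suppose that $g_i$ and the coordinates of $h_i$ have a common denominator $B>0$, and that $B$ and the numerators have degree less than $d_i$. This holds with $d_0=1$. The argument of the $j$th unit in the next layer is $E_j/B$ with $\deg E_j\le d_i$, so its value is $B^2/(B^2+E_j^2)$. Write $h_{i+1}$ and $g_{i+1}$ over the positive denominator $B\prod_{j=1}^N(B^2+E_j^2)$. All degrees are then at most $(2N+1)d_i$, so we may take $d_{i+1}=(2N+2)d_i$. Each denominator divides the next, so the earlier $g_i$ can be carried along within the same bound. The output weights add one to the degree, giving at most $d_l=d$.

Now take $K\ge1$, $\xi_i$, $y_i$ and $\eta$ as in Definition \ref{def-cap}, and put $F_i(\theta)=(F(\xi_i,\theta)-y_i)/\eta$. Each $F_i$ is a quotient of the same kind; call its denominator $B_i$. For every $w\in\{-1,1\}^K$ there is a $\theta_w$ with
\begin{equation}
|F_i(\theta_w)-w_i|\le\tfrac12,\quad\text{and hence}\quad|F_i(\theta_w)+w_i|\ge\tfrac32\qquad(1\le i\le K).
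\end{equation}
Consider the $2^K$ functions
\begin{equation}
H_z(\theta)=\prod_{i=1}^K\bigl(F_i(\theta)+z_i\bigr)^K,\qquad z\in\{-1,1\}^K.
\end{equation}
We have $H_w(\theta_w)\ne0$, and $|H_z(\theta_w)|\le3^{-K}|H_w(\theta_w)|$ for $z\ne w$. Since $2^K3^{-K}<1$, the matrix $(H_z(\theta_w))_{w,z}$ is strictly diagonally dominant, so the $H_z$ are linearly independent. Multiplying them all by $\prod_iB_i^K$ gives $2^K$ independent polynomials of degree at most $K^2d$ in $P$ variables. Therefore
\begin{equation}
2^K\le(K^2d+1)^P\le(2K^2d)^P.
\end{equation}
Take logarithms and use $\log_2K\le K/(4P)+\log_2(4P)$ to obtain
\begin{equation}
K\le2P\log_2(32P^2d)\le CPl\log(2N).
\end{equation}
The parameter counts of the two classes give the result.
\end{proof}

Small capacity prevents good approximation of sums of bumps, as in \citet{yarotsky}. Since $c$ in \eqref{claim} might depend on $f$, we need one function that is hard for infinitely many $N$. \citet{goebbels} obtains such functions for shallow networks from a uniform boundedness principle. We apply Baire's theorem directly.

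\begin{myth}[Hard Functions]\label{th-hard}
Let $V_1,V_2,\dots$ be nonempty classes of continuous functions on $I^n$ with $\capa(V_j)\le K_j$, where $1\le K_j<\infty$, and let $0<\omega_j\to\infty$. Then there is an $f\in\W$ with
\begin{equation}
\sup_j\ \omega_jK_j^{m/n}\dist(f,V_j)=\infty.
\end{equation}
A single $f$ can be chosen for countably many such sequences at once.
\end{myth}
\begin{proof}
Fix a smooth $\phi$ with compact support in $(-1,1)^n$ and $\phi(0)=1$. Given $j$, put $k=\lfloor K_j^{1/n}\rfloor+1\le2K_j^{1/n}$, and divide $I^n$ into $k^n$ equal cubes with centres $\xi_i$. For any $f_0\in C^m(I^n)$ and $\rho>0$, define
\begin{equation}
f_z(x)=f_0(x)+\eta\sum_iz_i\,\phi(k(x-\xi_i)),\qquad\eta=\frac{\rho}{k^m\|\phi\|_{C^m}},\qquad z\in\{-1,1\}^{k^n}.
\end{equation}
The bumps have disjoint supports, so $\|f_z-f_0\|_{C^m}\le\rho$ and $f_z(\xi_i)=f_0(\xi_i)+\eta z_i$. Because $k^n>\capa(V_j)$, some $z$ has
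\begin{equation}
\dist(f_z,V_j)\ge\eta/2\ge\rho K_j^{-m/n}/C.
\end{equation}
As $\omega_j\to\infty$, it follows that for each integer $r$ the closed set
\begin{equation}
\{f\in C^m(I^n):\ \omega_jK_j^{m/n}\dist(f,V_j)\le r\ \text{ for all }j\}
\end{equation}
contains no ball. By Baire's theorem, countably many such sets cannot cover $\W$.
\end{proof}

We can now decide every case of \eqref{claim}.

\begin{myth}[Exact Range of the McCane--Szymanski Bound]\label{th-main}
Fix $m$ and $n$.
\begin{enumerate}
\item[(a)] Suppose that $V=R$ and $(l-2)n\le1$, or that $V=D$ and $l=1$. Then \eqref{claim} holds for all transfer functions, all $f\in\W$ and all $N$, with $c$ depending only on $m$ and $n$.
\item[(b)] For $\sigma(u)=1/(1+u^2)$ there is an $f\in\W$ such that, in every other case, no $c$ makes \eqref{claim} hold for all $N$. This is so even if $c$ may depend on $f$, $\sigma$ and $l$.
\item[(c)] For this $\sigma$ and $f$, there is no fixed width $N$ at which the error of either architecture decays exponentially in $l$.
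\end{enumerate}
\end{myth}
\begin{proof}
The right side of \eqref{claim} is $c^lN^{-\kappa m/n}$, where
\begin{equation}
\kappa=\frac{ln+1}{n+1}=1+\frac{(l-1)n}{n+1}=2+\frac{(l-2)n-1}{n+1}.
\end{equation}
If $l=1$, then $\kappa=1$ and \eqref{upD} applies to both classes. If $l\ge2$ and $(l-2)n\le1$, then $\kappa\le2$ and \eqref{upR} applies. This proves (a) with $c=\max(1,C)$.

Apply Theorem \ref{th-hard} with the bounds of Theorem \ref{th-cap}. For each $l$, use the two sequences of classes indexed by $N$, with $\omega_N=\log(2N)$. For each $N$, use the sequence $R_{N,n,l}$ indexed by $l$, with $\omega_l=\log(2l)$. We obtain one $f\in\W$ such that, for every $l$, both
\begin{equation}
N^{m/n}(\log2N)^{1+m/n}\dist(f,D_{N,n,l})\quad\text{and}\quad N^{2m/n}(\log2N)^{1+m/n}\dist(f,R_{N,n,l})
\end{equation}
are unbounded in $N$. This contradicts \eqref{claim} for $D$ when $\kappa>1$ and for $R$ when $\kappa>2$, proving (b). Also, for every $N$, the quantity $l^{2m/n}\log(2l)\dist(f,R_{N,n,l})$ is unbounded in $l$. Since $D_{N,n,l}\subseteq R_{N,n,l}$, this proves (c).
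\end{proof}

The failure also occurs for the usual transfer functions. For this supplement only, we use a theorem of \citet{km}: a feedforward network with $P$ parameters, $T$ logistic units and a thresholded linear output has VC dimension $O(P^2T^2)$.

\begin{myth}[Logistic Networks]\label{th-logistic}
Let $\sigma$ be the logistic function or $\tanh$, and let $l\ge12$. There is an $f\in\W$ for which no $c$ makes \eqref{claim} hold for all $N$, for either architecture.
\end{myth}
\begin{proof}
Fix $l$, eliminate the linear neurons $g_i$, and if necessary write $\tanh u=2/(1+e^{-2u})-1$. This places $R_{N,n,l}$ inside one feedforward architecture with $lN$ logistic units and $O(N^2)$ parameters. Give the output an extra input $y$, so that it tests whether $F(x)-y>0$. This network shatters the pairs $(\xi_i,y_i)$ of Definition \ref{def-cap}, so $\capa(R_{N,n,l})=O(N^6)$. Theorem \ref{th-hard} with $\omega_N=\log(2N)$ then rules out \eqref{claim} for $R$, and hence for $D$, whenever $\kappa>6$. For $l\ge12$ we have $\kappa\ge13/2$.
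\end{proof}

\section{Discussion}

The question that motivated \citet{ms} was whether deep networks can match shallow ones on $\W$. Theorem \ref{th-upper} confirms that they can. Both residual architectures achieve error $O(P^{-m/n})$ with $P$ parameters, and the constant does not grow with depth. What fails is the claim that each added layer contributes a further power of $N$, and with it the exponential convergence in depth. The fully connected networks in their Theorem 3 form a subclass of $R_{N,n,l}$, with or without the requirement that the layers be invertible. That theorem therefore also fails whenever $(l-2)n>1$.

The lower bounds necessarily depend on the transfer function. \citet{mp} construct an analytic sigmoid for which two hidden layers of fixed width are dense in $C(I^n)$. For the logistic function we have not determined the first depth at which \eqref{claim} fails, and we do not claim that the value 12 is best possible.

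The short proof of Theorem \ref{th-upper} comes at the price of large weights, introduced by the finite differences. The longer construction of \citet{liu} keeps the weights polynomially bounded, and ours gives no such control. Our upper and lower bounds also leave a polynomial gap in their dependence on $l$. This does not affect Theorem \ref{th-main}, since \eqref{claim} is decided there at each fixed depth.

\end{document}
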